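# How Well Can Leverage Scores Be Inverted?

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, and let $\sigma(x)$ be the vector of leverage scores of $\operatorname{diag}(Ax-b)^{-1}A$. Li, Song, Wang, Yin and Yu proposed the non-convex problem of minimizing $\|\sigma(x)-c\|_2$ for a given target $c$. We ask for the best approximation ratio attainable in polynomial time on the polyhedron $Ax>b$, and show that it is essentially $\sqrt{nd}$.

More generally, one deterministic algorithm achieves the ratio $O(n^{1-1/p}d^{1/p})$ in every $\ell_p$ norm at once. It needs no regularizer, warm start or condition number bound. Improving this ratio by a factor $d^{\delta}$ is NP-hard, for every $\delta>0$, every $p\in[1,\infty]$ and every polynomial relation between $n$ and $d$. The algorithm rests on a tangent-plane inequality for leverage scores that holds on the whole positive orthant.

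## 1 Introduction

The leverage scores of $\operatorname{diag}(Ax-b)^{-1}A$ measure how much each constraint of a polyhedron matters at the point $x$. Li, Song, Wang, Yin and Yu [LSW+24] asked how to pass from these scores back to a point, with data recovery and privacy in mind. Released scores may be rounded or deliberately perturbed, so in general no point reproduces them. One then wants a point whose fit is comparable to the best fit.

**Definition 1.1 (Approximate inversion).** The input consists of rational $A\in\mathbb Q^{n\times d}$ of rank $d$ and $b,c\in\mathbb Q^n$, with $\mathcal P:=\{x:Ax>b\}$ nonempty. Let $s(x):=Ax-b$ and $A(x):=\operatorname{diag}(s(x))^{-1}A$. Let $\sigma(x)\in\mathbb R^n$ be the diagonal of $A(x)(A(x)^\top A(x))^{-1}A(x)^\top$, and put
$$\mathrm{OPT}_p:=\inf_{y\in\mathcal P}\|\sigma(y)-c\|_p .$$
An *$\alpha$-approximation in $\ell_p$* also receives a rational $\epsilon\in(0,1)$ in binary. It returns $x\in\mathcal P$ with $\|\sigma(x)-c\|_p\le\alpha\,\mathrm{OPT}_p+\epsilon$.

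The case $p=2$ is the Frobenius objective of [LSW+24]. The case $p=1$ corresponds to total variation distance between leverage score distributions. Restricting to $\mathcal P$ amounts to knowing the signs of the slacks. Without the signs, even exact solvability is NP-hard (Remark 4.2). Our question is:

> What is the smallest ratio $\alpha$ attainable in polynomial time?

**Challenge and Contribution.** The loss is non-convex, and its infimum may be approached only on the boundary or at infinity. Points with nearly equal scores can have slacks that differ by exponential factors, so local estimates do not suffice. We prove a global inequality that separates every badly fitting point from all well fitting points by a hyperplane. We then show that the factor lost in this separation is essentially unavoidable for every polynomial-time algorithm, unless P = NP.

**Our Result.**

**Theorem 1.2 (Algorithm, informal version of Theorem G.1).** One deterministic polynomial-time algorithm is a $17\,n^{1-1/p}(d+1)^{1/p}$-approximation in $\ell_p$ for all $p\in[1,\infty]$ simultaneously.

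**Theorem 1.3 (Hardness, informal version of Theorem G.2).** Fix $p\in[1,\infty]$, $\delta>0$ and a rational $a\ge1$. An $n^{1-1/p}d^{1/p-\delta}$-approximation in $\ell_p$ is NP-hard, even when $n=\Theta(d^a)$.

Up to a factor $d^\delta$, the threshold is therefore $d$ in total variation, $\sqrt{nd}$ for the objective of [LSW+24], and $n$ in $\ell_\infty$.

**Notations.** We write $\circ$ for the entrywise product, $\mathbf 1$ for the all-ones vector, and $p'$ for the exponent dual to $p$. The vector $\operatorname{lev}(B)$ is the diagonal of the orthogonal projection onto the column space of $B$. We put $\kappa_p:=n^{1-1/p}(d+1)^{1/p}$. Running times count bit operations.

**Roadmap.** Sections 2 and 3 discuss earlier work and our methods. Section 4 sets up the objects. Sections 5–7 state the main steps, and Section 8 concludes. The appendix contains the formal statements and proofs.

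## 2 Related Work

**Inverting Problem.** The closest work is [LSW+24]. It computes the first two derivatives of $\sigma$, and analyzes gradient descent and Newton's method after adding a quadratic regularizer. Li, Song, Xu and Yin [LSXY24] treat a regularized gradient-inversion problem from a warm start. Neither paper gives an approximation ratio for the unregularized loss, or a lower bound.

**Leverage Score.** When all $n$ row weights are free, prescribing leverage scores is the frame scaling problem, which has a convex formulation due to Barthe [Bar98]. Dadush and Ramachandran [DR24] solve it to high precision in strongly polynomial time. Jambulapati, Li and Tian [JLT25] give a faster method for well-conditioned instances. These algorithms do not impose the constraint $s=Ax-b$, which is non-convex in Barthe's logarithmic coordinates. The Laplacian used below is familiar from [JLT25] and from Vaidya's volumetric barrier [Vai96]. Our bit-size argument adapts the idea of shrinking large gaps between weights, as used in [DR24].

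**Cutting-Plane Method.** We use the ellipsoid method [GLS88]. Earlier non-convex applications include star-convex functions [LV16] and variational inequalities under the Minty condition [AFSZ25]. We assume neither property. Our cut also uses the classical Minkowski–Radon center of a convex body [Grü63].

**Hardness of Approximation.** Our reduction passes through minimum monotone satisfying assignment, studied in [ABMP01, DS04, Mar13, GLRZ26]. We need an almost linear gap for it, and prove one in Appendix E. That lemma is only a tool here, and we claim no priority for it. Its proof combines four earlier ideas:

- encoding assignments through a disperser [Uma99];
- root counting for folded Reed–Solomon codes [GR08, GUV09];
- perfect hashing inside monotone circuits [Mar13];
- self-composition of circuits [ABMP01].

## 3 Technique Overview

**A Tangent Inequality.** Consider the products $s_i\sigma_i$ along a line segment. Their second derivatives reduce to two terms, and are bounded above by a Laplacian energy. The same energy appears with a negative sign in the sum of their Taylor remainders. Hence any combination with weights in $[2,3]$ has a nonpositive remainder, however long the segment is.

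**From the Inequality to a Cut.** At a point $x$, we choose the weights from the signs of $c-\sigma(x)$. This gives a linear inequality for every competitor $y$, with an error proportional to the residual of $y$ times a norm of $s(y)/s(x)$. Helly's theorem bounds that norm by an affine function of $y$, at a cost of $O(\kappa_p)$. This is the only step that loses more than a constant.

**Matching the Ratio.** In the hard instances, some variables are forced to be large. In the Yes case only a few are, and the resulting error is spread over about $n/d$ duplicate rows per variable. In the No case about $d$ variables are large, and their effects accumulate on just two rows. Spreading contributes $(n/d)^{1-1/p}$ and accumulation contributes $d$. The product is $n^{1-1/p}d^{1/p}$.

## 4 Problem Formulation

It is convenient to let the slacks vary freely.

**Definition 4.1.** Fix $B\in\mathbb R^{n\times d}$ of rank $d$. For $s\in\mathbb R^n_{>0}$, let $P(s)$ be the orthogonal projection onto the column space of $\operatorname{diag}(s)^{-1}B$. Let $\tau(s)$ be its diagonal, and let
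$$\Lambda(s):=\operatorname{diag}(\tau(s))-P(s)\circ P(s).$$

Since $\sum_jP_{ij}^2=\tau_i$, the matrix $\Lambda$ is a graph Laplacian:
$$\Lambda\mathbf 1=0,\qquad u^\top\Lambda v=\tfrac12\sum_{i,j}P_{ij}^2(u_i-u_j)(v_i-v_j).\tag{1}$$

**Remark 4.2 (Unknown signs).** As in real phase retrieval [FMNW14], unknown signs can encode an NP-hard problem. Take a Partition instance $h\in\mathbb Z_{>0}^d$. Use the slacks $x_1,\dots,x_d$ and $s_\pm=\langle h,x\rangle\pm1$, with target $c=\operatorname{lev}(A)$. With $\beta=s_+^{-2}+s_-^{-2}$, the Sherman–Morrison formula gives
$$\frac{\sigma_+}{\sigma_-}=\frac{s_-^2}{s_+^2},\qquad 1-\sigma_i=\frac{\beta h_i^2x_i^2}{1+\beta\sum_jh_j^2x_j^2}.$$
So a point $x\in\mathbb R^d$ with nonzero slacks has $\sigma(x)=c$ exactly when $\langle h,x\rangle=0$ and $x\in\{\pm1\}^d$.

## 5 Properties of Hessian

Integrating the Hessian formula of Appendix B gives our main structural result.

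**Lemma 5.1 (Informal version of Lemma C.1).** For every $w\in[2,3]^n$, the function $r\mapsto\sum_iw_ir_i\tau_i(r)$ lies below its tangent plane at $\mathbf 1$ on all of $\mathbb R^n_{>0}$.

## 6 The Analysis of the Cutting-Plane Method

**Lemma 6.1 (Informal version of Lemma D.2).** From $x\in\mathcal P$ one can compute a vector $\gamma(x)$ such that every $y\in\mathcal P$ with $\langle\gamma(x),y-x\rangle\ge0$ satisfies
$$\|\sigma(x)-c\|_1\le17\kappa_p\|\sigma(y)-c\|_p .$$

In particular, the convex hull of the $\ell_p$ sublevel set at height $\eta$ lies in the $\ell_1$ sublevel set at height $17\kappa_p\eta$. To run the ellipsoid method we also need a volume bound.

**Lemma 6.2 (Informal version of Lemma D.3).** Every attainable score vector is nearly attained throughout a ball whose center and radius have polynomial bit length.

## 7 The Analysis of the Lower Bound

**Definition 7.1 (Rule system).** A rule system has nodes $[N]$, a root $o$, and rules $v\to S$ with $v\in[N]$ and $S\subseteq[N]$. A set $X\subseteq[N]$ is *closed* if $o\in X$ and $X$ meets $S$ for every rule $v\to S$ with $v\in X$.

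**Lemma 7.2 (Informal version of Lemma E.2).** It is NP-hard to tell whether the smallest closed set has size at most $N^\delta$ or at least $N^{1-\delta}/2$.

**Lemma 7.3 (Informal version of Lemmas F.1 and F.2).** This gap can be converted into a gap of $n^{1-1/p}d^{1/p-O(\delta)}$ in $\mathrm{OPT}_p$.

## 8 Conclusion

With known slack signs, leverage score inversion has approximation threshold $n^{1-1/p}d^{1/p}$, up to an arbitrarily small power of $d$. The guarantee concerns the fit of the scores, since $x$ itself need not be identifiable.

Three questions remain open. We do not determine the lower-order factor in the threshold. Our hard instances have exponentially small residuals, and the threshold for inverse-polynomial residuals may differ. We have also made no attempt to optimize the running time.

---

# Appendix

**Roadmap.** Appendix A collects standard facts. Appendices B–D develop the algorithm, and Appendices E and F develop the lower bound. Appendix G proves the two main theorems.

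## A Preliminary

**Fact A.1.** Let $B$ have full column rank.

- **Part 1.** The vector $\operatorname{lev}(B)$ sums to the rank, and is additive over orthogonal decompositions of the column space. In particular, $\operatorname{lev}(B)_i\ge u_i^2/\|u\|_2^2$ for every column $u$.
- **Part 2.** If $B^\top B\succeq I$ and $E$ is supported on zero rows of $B$, then $\|\operatorname{lev}(B+E)-\operatorname{lev}(B)\|_1\le2\|E\|_F^2$.

*Proof.* Part 1 restates properties of orthogonal projections. In Part 2, the new Gram matrix is $B^\top B+E^\top E\succeq B^\top B\succeq I$. So the nonzero rows of $B$ can only lose leverage, and the other rows gain at most $\|E\|_F^2$ in total. The total loss equals the total gain. ∎

**Fact A.2.** The solution set of a solvable system of strict rational linear inequalities of encoding length $L$ contains a ball of radius $2^{-\operatorname{poly}(L)}$ lying within distance $2^{\operatorname{poly}(L)}$ of the origin.

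*Proof.* Maximize $t\le1$ subject to every slack being at least $t$. This linear program has positive value and an optimal solution of polynomial encoding length. Take a small ball around that solution. ∎

**Fact A.3 (Central-cut ellipsoid method, [GLS88, Theorem 3.2.1]).** Given rational $\varrho,\nu>0$, the method queries rational points $x_t\in\mathbb R^d$ and receives a nonzero rational vector $\gamma_t$ for each. It stops in oracle-polynomial time with
$$\operatorname{vol}\{y:\|y\|_2\le\varrho,\ \langle\gamma_t,y-x_t\rangle\le0\text{ for all }t\}\le\nu .$$
The number and bit length of the queries are polynomial in $d$ and the encoding lengths of $\varrho$ and $\nu$.

## B Gradient and Hessian

The following lemma regroups the derivative formulas of [LSW+24]. We include a short derivation.

**Lemma B.1.** Let $s(\theta)\in\mathbb R^n_{>0}$ be affine in $\theta$, and put $u_i:=\dot s_i/s_i$. Evaluate $P,\tau,\Lambda$ at $s(\theta)$. Then:

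- **Part 1.** $\dot\tau=-2\Lambda u$.
- **Part 2.** $\frac{\mathrm d^2}{\mathrm d\theta^2}(s_i\tau_i)\le2s_i\sum_jP_{ij}^2(u_i-u_j)^2$ for each $i$.

*Proof of Part 1.* Let $U:=\operatorname{diag}(u)$. The matrix $M=\operatorname{diag}(s)^{-1}B$ satisfies $\dot M=-UM$. Differentiating $P=M(M^\top M)^{-1}M^\top$ gives
$$\dot P=2PUP-UP-PU .$$
The diagonal of this matrix is $-2\Lambda u$.

*Proof of Part 2.* Fix $i$, and put $\pi:=Pe_i$ and $\Delta:=U-u_iI$. The formula for $\dot P$ and the identity $\dot u_j=-u_j^2$ give
$$\dot\tau_i=2\pi^\top\Delta\pi,\qquad\dot\pi=(2P-I)\Delta\pi,\qquad\dot\Delta=-\Delta^2-2u_i\Delta .$$
Hence $\ddot\tau_i=8\|P\Delta\pi\|_2^2-6\|\Delta\pi\|_2^2-2u_i\dot\tau_i$. It follows that
$$\frac{\mathrm d^2}{\mathrm d\theta^2}(s_i\tau_i)=s_i(\ddot\tau_i+2u_i\dot\tau_i)=s_i\big(8\|P\Delta\pi\|_2^2-6\|\Delta\pi\|_2^2\big)\le2s_i\|\Delta\pi\|_2^2,$$
where the first step uses $\ddot s_i=0$ and the last uses $\|P\|\le1$. Finally, $\|\Delta\pi\|_2^2=\sum_jP_{ij}^2(u_i-u_j)^2$. ∎

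## C The Tangent Inequality

**Lemma C.1 (Formal version of Lemma 5.1).** For all $r\in\mathbb R^n_{>0}$ and $w\in[2,3]^n$,
$$\langle w\circ r,\ \tau(r)-\tau(\mathbf 1)\rangle+2\,w^\top\Lambda(\mathbf 1)\,r\le0 .$$

*Proof.* Take $s(\theta):=(1-\theta)\mathbf 1+\theta r$ for $\theta\in[0,1]$. Then $u_i-u_j=(r_i-r_j)/(s_is_j)$. Define
$$q_{ij}(\theta):=P_{ij}^2\,\frac{(r_i-r_j)^2}{s_is_j},\qquad Q_i:=\int_0^1\sum_jq_{ij}\,\mathrm d\theta\ \ge0 .$$
Let $h_i(\theta):=s_i\tau_i$. By Part 1 of Lemma B.1 and $\Lambda\mathbf 1=0$, its Taylor remainder is
$$\rho_i:=h_i(1)-h_i(0)-\dot h_i(0)=r_i\big(\tau_i(r)-\tau_i(\mathbf 1)\big)+2(\Lambda(\mathbf 1)r)_i .$$
So the claim is $\langle w,\rho\rangle\le0$.

Each remainder satisfies
$$\rho_i=\int_0^1(1-\theta)\ddot h_i\,\mathrm d\theta\le2\int_0^1\sum_j\frac{1-\theta}{s_j}\,q_{ij}\,\mathrm d\theta\le2Q_i,$$
where the second step is Part 2 of Lemma B.1 and the third uses $s_j\ge1-\theta$.

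Their sum satisfies
$$\sum_i\rho_i=\langle r,\tau(r)-\tau(\mathbf 1)\rangle=-2\int_0^1r^\top\Lambda u\,\mathrm d\theta=-\sum_iQ_i,$$
where the second step is Part 1 of Lemma B.1 and the other two use Eq. (1).

Since $0\le w_i-2\le1$, we conclude that
$$\langle w,\rho\rangle=2\sum_i\rho_i+\sum_i(w_i-2)\rho_i\le-2\sum_iQ_i+2\sum_iQ_i=0.\qquad∎$$

## D Cutting Planes

### D.1 Construction of the Cut

Fix $x\in\mathcal P$. Let $\hat a_1,\dots,\hat a_n\in\mathbb R^d$ be the rows of $A(x)$, and let $\bar a$ be their mean. For $y\in\mathcal P$, put
$$r_i(y):=\frac{s_i(y)}{s_i(x)}=1+\langle\hat a_i,y-x\rangle>0 .$$
We use Definition 4.1 with $B=A(x)$, so that $\tau(\mathbf 1)=\sigma(x)$ and $\tau(r(y))=\sigma(y)$.

**Lemma D.1.** There is $v\in\mathbb R^d$ such that
$$\|r(y)\|_\infty\le(d+1)(1+\langle v,y-x\rangle)\quad\text{for all }y\in\mathcal P.$$
For rational $x$, such a vector can be computed in polynomial time.

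*Proof.* Let $K:=\operatorname{conv}\{\hat a_1,\dots,\hat a_n\}$ and $K_i:=(\hat a_i+dK)/(d+1)$. Any $d+1$ of the sets $K_i$, repetitions allowed, contain the average of the corresponding rows. By Helly's theorem they all share a point $v$, which linear programming finds. For each $i$, the number $(d+1)(1+\langle v,y-x\rangle)$ then equals $r_i(y)$ plus $d$ times a convex combination of the positive numbers $r_j(y)$. ∎

**Lemma D.2 (Formal version of Lemma 6.1).** With $v$ as in Lemma D.1, define

- $g:=c-\sigma(x)$ and $w:=\frac52\mathbf 1+\frac12\operatorname{sign}(g)$;
- $\xi:=w\circ g+2\Lambda(\mathbf 1)w$;
- $\gamma(x):=A(x)^\top\xi-\frac12\langle w,g\rangle(\bar a+v)$.

If $y\in\mathcal P$ and $\langle\gamma(x),y-x\rangle\ge0$, then $\|g\|_1\le17\kappa_p\|\sigma(y)-c\|_p$ for every $p\in[1,\infty]$.

*Proof.* Write $r=r(y)$ and $g'=c-\sigma(y)$. Put
$$m:=1+\tfrac12\langle\bar a+v,y-x\rangle\ \ge\ \frac{\|r\|_1}{2n}+\frac{\|r\|_\infty}{2(d+1)}\ >0,$$
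where the inequality uses $r>0$ and Lemma D.1. Then
$$\|r\|_{p'}\le\|r\|_1^{1-1/p}\|r\|_\infty^{1/p}\le2\kappa_pm.\tag{2}$$
Since $\langle\xi,\mathbf 1\rangle=\langle w,g\rangle$, we have $\langle\gamma(x),y-x\rangle=\langle\xi,r\rangle-\langle w,g\rangle m$. Therefore
$$\langle w,g\rangle m\le\langle\xi,r\rangle\le\langle w\circ r,g'\rangle\le3\|r\|_{p'}\|g'\|_p\le6\kappa_pm\|g'\|_p.$$
The first step is the hypothesis. The second is Lemma C.1, with $\tau(r)-\tau(\mathbf 1)=g-g'$. The third is Hölder's inequality, and the last is Eq. (2).

Both score vectors sum to $d$, so $\langle\mathbf 1,g\rangle=\langle\mathbf 1,g'\rangle$. By the choice of $w$,
$$\|g\|_1=2\langle w,g\rangle-5\langle\mathbf 1,g'\rangle\le(12\kappa_p+5n^{1-1/p})\|g'\|_p\le17\kappa_p\|g'\|_p.\qquad∎$$

### D.2 Bit Complexity

**Lemma D.3 (Formal version of Lemma 6.2).** From $A$, $b$ and a rational $\epsilon_0\in(0,1)$, one can compute an integer $\ell$, polynomial in their encoding length, with the following property. For every $y\in\mathcal P$, the set $\mathcal P\cap\{\|x\|_2\le2^\ell\}$ contains a ball of radius $2^{-\ell}$ on which $\|\sigma(x)-\sigma(y)\|_1\le\epsilon_0$.

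*Proof.* Scale $(A,b)$ so that $A$ is integral. Let $\chi$ be Hadamard's bound on its $d\times d$ minors. Order the rows so that $s_1(y)\le\dots\le s_n(y)$, and use Definition 4.1 with $B=A$.

For $|I|=d-1$, let $D_{I,i}$ be the determinant of the rows in $I$ followed by row $i$. The Cauchy–Binet formula gives
$$P_{ij}(s)=\frac{\sum_ID_{I,i}D_{I,j}\prod_{l\in I}s_l^{-2}}{s_is_j\det(A^\top\operatorname{diag}(s)^{-2}A)} .$$
Integrality gives $|D_{I,i}D_{I,j}|\le\chi D_{I,i}^2$. Hence $|P_{ij}|\le\chi(s_i/s_j)P_{ii}\le\chi s_i/s_j$.

The vector $\tau(s)$ depends only on the ratios $t_k:=s_k/s_{k+1}$. Suppose $t\in(0,2]^{n-1}$. Then $s_i/s_j\le2^nt_k$ whenever $i\le k<j$. Changing $t_k$ alone rescales $s_1,\dots,s_k$, so Part 1 of Lemma B.1 gives
$$\Big\|\frac{\partial\tau}{\partial t_k}\Big\|_1=\frac4{t_k}\sum_{i\le k<j}P_{ij}^2\le2n^24^n\chi^2=:C .$$

Let $Q:=\lceil2nC/\epsilon_0\rceil$ and $j_k:=\lfloor Qt_k(y)\rfloor\in[0,Q]$. Consider the strict linear system
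$$s(x)>0,\qquad(j_k-1)s_{k+1}(x)<Qs_k(x)<(j_k+1)s_{k+1}(x)\quad(k<n).$$
It is solved by $y$, and its encoding length is polynomially bounded, uniformly in $y$. Every solution has $t_k(x)\in(0,2]$ and $|t_k(x)-t_k(y)|\le2/Q$. Thus every solution has $\|\sigma(x)-\sigma(y)\|_1\le\epsilon_0$, and Fact A.2 completes the proof. ∎

## E Hardness of Rule Systems

We reduce from positive 1-in-3-SAT, which is NP-complete [Sch78]. An instance lists triples from $m$ Boolean variables, and asks for an assignment making exactly one variable true in each triple. By padding, we may assume that $m$ is as large as we wish.

Fix an integer $t\ge7$ and assume $m\ge2t$. Choose a prime $q\in[m^t,2m^t]$, and put $M:=q^t$.

### E.1 The Base Circuit

**Lemma E.1.** In polynomial time one can build a monotone circuit with $M$ inputs and at most $M^C$ nodes and wires in total, where $C$ is an absolute integer constant, such that:

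- if the instance is satisfiable, the circuit accepts some set of at most $M^{2/t}$ inputs;
- otherwise, it rejects every set of fewer than $M^{1-2/t}$ inputs.

*Proof.* For $x\in\mathbb Z^m$, let $f_x(Y):=\sum_ix_iY^{i-1}$. For $\alpha\in\mathbb F_q$, define the *window*
$$W_\alpha(x):=\big(f_x(\alpha),f_x(\alpha+1),\dots,f_x(\alpha+t-1)\big)\in\mathbb F_q^t .$$
The circuit's input is a set $T\subseteq\mathbb F_q^t$. Call $x\in\{0,1\}^m$ *covered* if all its windows lie in $T$. Both assertions concern only sets with $|T|<q^{t-2}=M^{1-2/t}$, so we assume this bound.

**Step 1: at most $M$ vectors are covered.** Let $H:=\lfloor q/(mt)\rfloor\ge q/m^2$. Then $H^t\ge q^{t-2}>|T|$. So some nonzero $F\in\mathbb F_q[Z_0,\dots,Z_{t-1}]$ with individual degrees below $H$ vanishes on $T$.

If $x$ is covered, then $F(f_x(Y),\dots,f_x(Y+t-1))$ has degree below $q$ and vanishes on $\mathbb F_q$. Hence it is the zero polynomial.

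The Artin–Schreier polynomial $Y^q-Y-1$ is irreducible over $\mathbb F_q$. In the field $\mathbb F_q[Y]/(Y^q-Y-1)$ we have $f_x(Y)^{q^i}=f_x(Y+i)$. So $f_x$ is a root of $F(Z,Z^q,\dots,Z^{q^{t-1}})$. Since $H\le q$, this polynomial is nonzero and has degree below $M$. Distinct vectors $x$ give distinct field elements because $m\le q$.

**Step 2: the tests.** Choose a prime $q'\in[mM^2,2mM^2]$. Let $\Phi$ consist of the following homomorphisms from $\mathbb Z^m$ to finite abelian groups:

- the windows $W_\alpha$;
- for each triple $e$, the map $\phi_e(x):=\sum_{i\in e}x_i\bmod3$;
- for each $\alpha\in\mathbb F_{q'}$, the map $x\mapsto f_x(\alpha)\in\mathbb F_{q'}$.

Two distinct Boolean vectors collide under fewer than $m$ maps of the last kind. So for every set of at most $M$ Boolean vectors, some member of $\Phi$ is injective on it.

**Step 3: the gates.** Let $S_0:=\{0\}$. Let $S_j$ consist of the covered vectors $x+\beta e_j$ with $x\in S_{j-1}$ and $\beta\in\{0,1\}$. By Step 1, $|S_j|\le M$.

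For $\phi,\psi\in\Phi$ and elements $a,b$ of their target groups, we build a gate $R_j[\phi,a;\psi,b]$. It should be true exactly when some $x\in S_j$ has $\phi(x)=a$ and $\psi(x)=b$. The gates $R_0$ are constants. For $j\ge1$, set
$$R_j[\phi,a;\psi,b]:=\bigvee_{\beta\in\{0,1\}}\ \bigwedge_{\chi\in\Phi}\ \bigvee_h\Big(D[\phi,a]\wedge D[\psi,b]\wedge\bigwedge_{\alpha\in\mathbb F_q}\bigvee_{z\in\mathbb F_q^t}\big(D[W_\alpha,z]\wedge[z\in T]\big)\Big).$$
Here $h$ ranges over the target group of $\chi$, and $D[\phi,a]$ abbreviates $R_{j-1}[\chi,h;\phi,a-\beta\phi(e_j)]$.

We verify the intended meaning by induction on $j$. If $x+\beta e_j\in S_j$ has the required values, then the choice $h=\chi(x)$ satisfies the formula. Conversely, suppose the formula holds for some $\beta$, and take $\chi$ injective on $S_{j-1}$. For the corresponding $h$, all the true gates $D$ refer to the unique $x\in S_{j-1}$ with $\chi(x)=h$. So $x+\beta e_j$ is covered and has the required values.

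The output gate is $\bigwedge_\chi\bigvee_h\bigwedge_eR_m[\chi,h;\phi_e,1]$. By the same argument, it is true exactly when $S_m$ contains a satisfying assignment. This proves the second assertion.

For the first assertion, let $T$ consist of the windows of the $m$ zero-padded prefixes of a satisfying assignment. Then $|T|\le mq\le M^{2/t}$, and the assignment lies in $S_m$.

Every gate is specified by a bounded number of indices, each taking at most $M^4$ values. This gives the size bound. ∎

### E.2 Composition

**Lemma E.2 (Formal version of Lemma 7.2).** Fix $\delta>0$. Consider rule systems on $N$ nodes, given with an integer $k$, such that:

- $k\le N^\delta$ and $8k^2\le N$;
- each node occurs in at most $k$ rules;
- a given set $X_0$ of $k$ non-root nodes occurs in no rule.

It is NP-hard to distinguish the following cases, even for arbitrarily large $N$:

- **Yes:** some closed set has exactly $k$ nodes.
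- **No:** every closed set has at least $N/(2k)$ nodes.

*Proof.* Take $t\ge\max\{7,4/\delta\}$ and $L:=Ct$. Form a tree of copies of the base circuit with $L$ levels, identifying each input above the last level with the output of a fresh copy. The number $N_0$ of nodes lies in $[M^L,M^{L+C}]$.

The root $o$ is the top output. An OR gate $v$ gets the rule $v\to S$, where $S$ is its set of inputs. An AND gate $v$ gets a rule $v\to\{v'\}$ for each of its inputs $v'$. Constants are gates with no inputs. Put $k:=LM^{3C}$. Each node belongs to at most two copies, so it occurs in at most $2M^C\le k$ rules.

Suppose the instance is satisfiable, and let $T$ be the accepted set from Lemma E.1. Select the nodes of the top copy that are true on $T$, and recurse into the copies attached to $T$. The result is closed and has at most $L\,M^{2L/t}M^C=k$ nodes.

Suppose the instance is unsatisfiable, and let $X$ be closed. Within any copy, each gate in $X$ is true on the set of that copy's inputs lying in $X$. So a copy whose output is in $X$ has at least $M^{1-2/t}$ inputs in $X$. Hence $|X|\ge M^{L-2C}\ge N_0/k$.

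Finally, add $k$ isolated nodes to form $X_0$, and use them to pad the Yes set to size exactly $k$. For large $m$, the total $N=N_0+k$ satisfies $N\le2N_0$, $k\le N^\delta$ and $8k^2\le N$. ∎

## F Encoding Rules by Leverage Scores

### F.1 The Instance

Fix a rational $a\ge1$ and a rule system as in Lemma E.2. Put $G:=(4N)^{N+2}$. For $X\subseteq[N]$, let $y^X\in\mathbb R^N$ equal $G$ on $X$ and $1$ elsewhere.

The *guards* $g_1,\dots,g_J$ are the affine functions
$$y_v-1\ \ (v\in[N]),\qquad1+\sum_{v'\in S}y_{v'}-y_v\ \ (\text{each rule }v\to S),\qquad y_o-G .$$
There are $J\le3kN$ of them. If $X$ is closed, then $0\le g_j(y^X)\le NG+1$ for all $j$.

The unknown is $x=(y,u,z,z_0)\in\mathbb R^N\times\mathbb R^J\times\mathbb R^J\times\mathbb R$, so $d=N+2J+1$. Define
$$R:=\lceil d^a/N\rceil,\qquad\lambda:=\frac1{64k},\qquad\Gamma:=4JNG,\qquad\zeta:=\frac{\lambda}{RN\Gamma},\qquad\mu:=\frac\zeta\Gamma,$$
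$$\omega:=RN\zeta^2,\qquad\phi_0:=\frac1N\sum_v(y_v^{X_0})^{-2},\qquad Z:=2+2\omega\phi_0,\qquad\ell_j(x):=g_j(y)+\lambda-u_j .$$

We specify $(A,b,c)$ by listing the slack and the target of each row.

| Rows | Slack | Target of each row |
|---|---|---|
| Bulk, $v\in[N]$ | $y_v+\zeta z_0$ and $y_v-\zeta z_0$, $R$ copies each | $\frac1{2R}+\frac{\zeta^2}{Z}(y_v^{X_0})^{-2}$ |
| Meter | $1+z_0$ and $1-z_0$ | $1/Z$ |
| Surplus, $j\in[J]$ | $u_j$ | $1$ |
| Sensor, $j\in[J]$ | $1+z_j$, $\;1-z_j$ and $1+z_j+\mu\ell_j(x)$ | $1/3$ |

All entries have polynomial bit length, and $A$ has rank $d$. The target lies in $[0,1]^n$ and sums to $d$. The point $(\mathbf 1,\mathbf 1,0,0)$ belongs to $\mathcal P$, since $\mu|\ell_j|\le\zeta<1$ there. The number of rows is $n=2RN+4J+2$, so
$$2d^a\le n\le6d^a,\qquad n\le4RN,\qquad d\le8kN.\tag{3}$$

### F.2 The Yes Case

**Lemma F.1.** If a closed set $X$ has exactly $k$ nodes, then $\mathrm{OPT}_p\le4kR^{1/p}\zeta^2$ for every $p$.

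*Proof.* Take $y=y^X$, $u_j=g_j(y)+\lambda$, $z=0$ and $z_0=0$. This point lies in $\mathcal P$, and all its meter and sensor slacks equal $1$.

In $A(x)$, multiply the column of $y_v$ by $y_v$ and the column of $u_j$ by $u_j$. Write these $N+J$ columns as $B+E$, where $E$ holds their entries in the sensor rows. The columns of $B$ are indicators of disjoint nonempty sets of bulk or surplus rows, so $B^\top B\succeq I$. The matrix $E$ has $J$ nonzero rows, each of $\ell_1$ norm at most $4\mu NG$. Hence $\|E\|_F\le\zeta$.

Let $E'$ be obtained by projecting the columns of $E$ orthogonally to the columns of $z_1,\dots,z_J$. Then $E'$ is still supported on sensor rows, and $\|E'\|_F\le\zeta$.

The column space of $A(x)$ is now the orthogonal sum of the range of $B+E'$ and the $J+1$ lines spanned by the columns of $z_0,\dots,z_J$. Here the column of $z_0$ is orthogonal to $B$ because its bulk entries $\pm\zeta/y_v$ cancel in pairs. By Fact A.1, the contributions to $\sigma(x)$ are as follows.

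- The range of $B+E'$ contributes $\operatorname{lev}(B)$, up to an $\ell_1$ error of $2\zeta^2$. The vector $\operatorname{lev}(B)$ equals $1/(2R)$ on bulk rows, $1$ on surplus rows, and $0$ elsewhere.
- The column of $z_j$ contributes $1/3$ to each of its three sensor rows.
- The column of $z_0$ has squared norm $Z$, because $|X|=|X_0|$. It contributes $1/Z$ to each meter row and $\zeta^2y_v^{-2}/Z$ to each bulk row of $v$.

The last contribution differs from the corresponding term of $c$ only on the bulk rows of $X\triangle X_0$. There are at most $4kR$ such rows, and each difference is at most $\zeta^2/2$. Therefore
$$\|\sigma(x)-c\|_p\le2\zeta^2+(4kR)^{1/p}\zeta^2/2\le4kR^{1/p}\zeta^2.\qquad∎$$

### F.3 The No Case

**Lemma F.2.** Let $\eta:=\omega/(128k)$. If every closed set has at least $N/(2k)$ nodes, then $\|\sigma(x)-c\|_\infty>\eta$ for all $x\in\mathcal P$.

*Proof.* Suppose some $x\in\mathcal P$ has $\|\sigma(x)-c\|_\infty\le\eta$.

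**Step 1: the guards nearly hold.** Fix $j$, and let $s_1,s_2,s_3$ be its sensor slacks in the listed order. Apply Part 1 of Fact A.1 to the column of $z_j$. The three numbers $s_i^{-2}/\sum_ls_l^{-2}$ are each at most $\frac13+\eta$. They sum to one, so each is at least $\frac13-2\eta$. Since $\eta\le1/60$,
$$\frac{\max_is_i}{\min_is_i}\le\Big(\frac{1+3\eta}{1-6\eta}\Big)^{1/2}\le1+5\eta .$$
Also $\min_is_i\le1$, because $s_1+s_2=2$. Hence
$$|\ell_j(x)|=\frac{|s_3-s_1|}{\mu}\le\frac{5\eta}\mu=\frac{5\lambda}{128k}\le\lambda .$$
As $u_j>0$, we get $g_j(y)>-2\lambda$.

**Step 2: many variables are large.** One of the $N+1$ intervals $[(4N)^i,(4N)^{i+1})$, $1\le i\le N+1$, contains no coordinate of $y$. Write it as $[\theta,4N\theta)$, and put $X:=\{v:y_v\ge\theta\}$.

The root lies in $X$, since $y_o>G-1\ge\theta$. For a rule $v\to S$ with $v\in X$, Step 1 gives
$$\sum_{v'\in S}y_{v'}>y_v-2\ge4N\theta-2>N\theta,$$
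so $S$ meets $X$. Thus $X$ is closed, and $|X|\ge N/(2k)$.

**Step 3: the meter detects them.** Every bulk slack of $v$ is at least $y_v-\lambda$, because $|z_0|<1$ and $\zeta\le\lambda$. This quantity exceeds $1-3\lambda$ for all $v$, and exceeds $2$ for $v\in X$. So
$$\phi:=\frac1N\sum_v(y_v-\lambda)^{-2}\le(1-3\lambda)^{-2}-\frac{3|X|}{4N}\le1+8\lambda-\frac3{8k}=1-\frac1{4k}.$$
On the other hand, $1\ge\phi_0\ge1-k/N\ge1-\frac1{8k}$.

The column of $z_0$ has squared mass $(1+z_0)^{-2}+(1-z_0)^{-2}\ge2$ on the meter rows, and at most $2\omega\phi$ on the other rows. By Part 1 of Fact A.1, the two meter scores sum to at least $1/(1+\omega\phi)$. Their targets sum to $1/(1+\omega\phi_0)$. Since $\omega\le1$, the excess is at least
$$\frac{\omega(\phi_0-\phi)}4\ge\frac{\omega}{32k}=4\eta .$$
Two rows can have total excess at most $2\eta$, which is a contradiction. ∎

## G Main Theorems

**Algorithm 1 (Cutting-plane inversion).**

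1. Put $\epsilon_0:=\epsilon/(17(n+1))$, and compute $\ell$ from Lemma D.3.
2. Run the method of Fact A.3 with $\varrho=2^\ell$ and $\nu=(2^{-\ell}/d)^d$. Answer each query $x_t$ as follows.
   - If $s_i(x_t)\le0$ for some $i$, answer $\gamma_t:=-A_{i,*}^\top$.
   - Otherwise answer $\gamma_t:=\gamma(x_t)$ from Lemma D.2. If this vector is zero, stop and return $x_t$.
3. Among the queries that lie in $\mathcal P$, return one minimizing $\|\sigma(x_t)-c\|_1$.

**Theorem G.1 (Formal version of Theorem 1.2).** On every input of Definition 1.1, Algorithm 1 runs in deterministic polynomial time. It returns a rational $\hat x\in\mathcal P$ such that, for all $p\in[1,\infty]$,
$$\|\sigma(\hat x)-c\|_p\le\|\sigma(\hat x)-c\|_1\le17\,n^{1-1/p}(d+1)^{1/p}\,\mathrm{OPT}_p+\epsilon .$$

*Proof of running time.* Each answer needs exact rational linear algebra and one linear program. A violated row of $A$ is nonzero because $\mathcal P\neq\emptyset$. So Fact A.3 applies.

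*Proof of the approximation ratio.* If the algorithm stops with $\gamma(x_t)=0$, then Lemma D.2 applies to every $y\in\mathcal P$, and we are done.

Otherwise fix $y\in\mathcal P$. The ball from Lemma D.3 has volume greater than $\nu$. So it contains a point $y'$ with $\langle\gamma_t,y'-x_t\rangle>0$ for some $t$. An answer of the first kind excludes no point of $\mathcal P$, so $x_t\in\mathcal P$. Then
$$\|\sigma(\hat x)-c\|_1\le\|\sigma(x_t)-c\|_1\le17\kappa_p\|\sigma(y')-c\|_p\le17\kappa_p\|\sigma(y)-c\|_p+\epsilon .$$
The second step is Lemma D.2. The third uses Lemma D.3 and $\kappa_p\le n+1$. Taking the infimum over $y$ finishes the proof. ∎

**Theorem G.2 (Formal version of Theorem 1.3).** Fix $p\in[1,\infty]$, $\delta>0$ and a rational $a\ge1$. Unless P = NP, there is no polynomial-time $n^{1-1/p}d^{1/p-\delta}$-approximation in $\ell_p$. This holds even for inputs with $2d^a\le n\le6d^a$, $c\in[0,1]^n$ and $\sum_ic_i=d$.

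*Proof.* Apply Lemma E.2 with $\delta/4$ in place of $\delta$, and build the instance of Appendix F. The ratio of the bounds in Lemmas F.2 and F.1 is
$$\frac{\eta}{4kR^{1/p}\zeta^2}=\frac{(RN)^{1-1/p}N^{1/p}}{512k^2}\ge\frac{n^{1-1/p}d^{1/p}}{4096k^3}\ge2\,n^{1-1/p}d^{1/p-\delta}.$$
The second step uses Eq. (3). The last holds for large $d$ because $k\le d^{\delta/4}$.

Run the supposed algorithm with $\epsilon=\eta/2$, which has polynomial bit length. In the Yes case, its output satisfies $\|\sigma(x)-c\|_\infty\le\|\sigma(x)-c\|_p\le\eta$. In the No case, every point of $\mathcal P$ has $\|\sigma(x)-c\|_\infty>\eta$. Computing this norm exactly decides the NP-hard problem of Lemma E.2. ∎
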